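# THE COST OF AN UNDERESTIMATED LIPSCHITZ CONSTANT IN THE NONMONOTONE LIU-STOREY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonmonotone Liu-Storey method of Luo and Zhu converges from any initial guess $L_0>0$ for the Lipschitz constant $L$ of the gradient. We study how its worst-case iteration count on nonconvex functions depends on $\kappa=L/L_0$ and on the memory $M$, beyond the usual factor $(M+1)L\Delta/\varepsilon^2$. Here $\Delta$ bounds the initial gap and $\varepsilon$ is the gradient tolerance. With their norm estimate of $L$, a poor guess costs at most an additive $O((M+1)\ln\kappa)$ iterations. With their curvature estimate, it costs a factor $O(\kappa\min(c^{-M},\sqrt\kappa))$, where $c$ is the sufficient descent constant, and neither the powers of $\kappa$ nor the base $1/c$ can be lowered. If the guess is never updated, the factor has exact order $\kappa$ for $M\le1$, $\kappa^{5/4}$ for $M=2$, and $\kappa^{3/2}$ for $M\ge3$. The lower bounds hold in two variables, for large $\kappa$ and small $\varepsilon$.

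**AMS Subject Classification:** 90C30, 65K05, 90C60

**Key Words:** Liu-Storey conjugate gradient, nonmonotone line search, Lipschitz estimate, worst-case complexity, lower bound

## 1. Introduction

Let $f:R^n\to R$ be smooth and possibly nonconvex, and consider the problem

$$\min f(x),\qquad x\in R^n. \tag{1}$$

For iterates $x^k$, write $f_k=f(x^k)$, $g_k=\nabla f(x^k)$, $\delta_k=x^{k+1}-x^k$ and $y_k=g_{k+1}-g_k$. The Liu-Storey (LS) method [8] is

$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-g_0,\qquad d^{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{-g_k^Td^k}\,d^k. \tag{2}$$

Powell [10] showed that such methods can fail with exact line searches. Grippo and Lucidi [7] made the related Polak-Ribière method convergent by backtracking from a multiple of $-g_k^Td^k/\|d^k\|^2$ and testing the next direction for descent. Shi and Shen [11] treated the LS method, tying this multiple to an estimate $L_k$ of the Lipschitz constant $L$. Luo and Zhu [9] added the nonmonotone test of [6], with memory $M$. They proved that $\|g_k\|\to0$ for every $L_0>0$ and for either of the first two rules below:

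$$\text{(A)}\ \ L_{k+1}=\max\Big(L_k,\frac{\|y_k\|}{\|\delta_k\|}\Big),\qquad \text{(B)}\ \ L_{k+1}=\max\Big(L_k,\frac{\delta_k^Ty_k}{\|\delta_k\|^2}\Big),\qquad \text{(C)}\ \ L_{k+1}=L_0.$$

Rule (C) corresponds to the fixed multiple used in [7].

Cartis, Sampaio and Toint [2] proved an $O(\varepsilon^{-2})$ bound for reaching $\|g_k\|\le\varepsilon$ with nonmonotone gradient-related methods; see also [5]. Put $\kappa=L/L_0\ge1$ and let $\Delta\ge f_0-\inf f$. This type of argument, combined with the bound $\|d^k\|=O(\kappa\|g_k\|)$ of [9, Lemma 3.2], gives $O((M+1)\kappa^2L\Delta/\varepsilon^2)$ iterations for all three rules. The worst-case examples for conjugate gradient methods in [3] concern exact line searches on strongly convex functions, so they do not address the role of $L_0$ or $M$.

We show that $\kappa^2$ can always be improved, and that how far depends on the rule and on the memory. Under (A), $O((M+1)(L\Delta/\varepsilon^2+\ln\kappa))$ iterations suffice. Under (B) and (C), write the worst-case count as $\Phi\cdot(M+1)L\Delta/\varepsilon^2$, and let $c$ be the sufficient descent constant of the line search. Up to constant factors, we prove the following.

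| Rule | Upper bound on $\Phi$ | Lower bound on $\Phi$ |
|---|---|---|
| (B) | $\kappa\min(c^{-M},\sqrt\kappa)$ | $\kappa\min(q^{M},\sqrt\kappa)$ for each fixed $q\in(1,1/c)$ |
| (C), $M\le1$ | $\kappa$ | $\kappa$ |
| (C), $M=2$ | $\kappa^{5/4}$ | $\kappa^{5/4}$ |
| (C), $M\ge3$ | $\kappa^{3/2}$ | $\kappa^{3/2}$ |

The lower bounds require $\kappa$ and $L_0\Delta/\varepsilon^2$ to exceed constants. Thus the two estimates offered as alternatives in [9] have very different worst cases. Under (B), the cost of memory grows exponentially until $\Phi$ reaches $\kappa^{3/2}$. In that range we determine the exponential rate, but not $\Phi$ up to a constant factor.

Three ideas are borrowed. Following the maxima of successive windows goes back to [6]. The fact that a short step nearly restarts the method underlies the analysis of Gilbert and Nocedal [4]. Prescribing the iterates first and interpolating afterwards is the technique of [10] and [1].

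Section 2 states the algorithm. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2. Line Search and Lipschitz Estimates

We use the assumptions of [9], with the initial gap made explicit.

**Assumption H1.** $f$ is continuously differentiable and $f(x^0)-\inf f\le\Delta$.

**Assumption H2.** $\nabla f$ is $L$-Lipschitz on an open convex set $U\supseteq\{x: f(x)\le f(x^0)\}$.

Throughout, $0<L_0\le L$. Fix $\mu\in(0,\frac12)$, $\rho\in(0,1)$, $c\in(\frac12,1)$ and an integer $M\ge0$. Put

$$\theta=1-c,\qquad R_k=\max_{0\le j\le\min(k,M)}f_{k-j}.$$

**Algorithm.**

Step 0. Choose $x^0$, $L_0$ and one of the rules (A), (B), (C). Put $k=0$.

Step 1. Stop if $g_k=0$. Otherwise put $s_k=-\theta g_k^Td^k/(L_k\|d^k\|^2)$.

Step 2. Let $\alpha_k$ be the first of $s_k,\rho s_k,\rho^2s_k,\dots$ for which (2) gives

$$f_{k+1}\le R_k+\mu\alpha_kg_k^Td^k, \tag{3}$$

$$g_{k+1}^Td^{k+1}\le-c\|g_{k+1}\|^2. \tag{4}$$

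Step 3. Compute $L_{k+1}$, increase $k$ by one and return to Step 1.

The window length in [9] is printed as $m(0)=0$, $m(k)\le\min(m(k-1),M)$. Taken literally, this is our case $M=0$. We read it as the usual condition $m(k)\le\min(m(k-1)+1,M)$ of [6] and take the full window.

Let $N_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\mu,\rho,c$ and, in Section 4, on $q$. Put

$$u_k=\frac{d^k}{\|d^k\|},\quad G_k=\|g_k\|,\quad \gamma_k=-g_k^Tu_k,\quad \omega_k=\frac{\gamma_k}{G_k},\quad \sigma_k=\|\delta_k\|,\quad D_k=\sigma_k\gamma_k.$$

The first trial step has length $\theta\gamma_k/L_k$, condition (3) reads $f_{k+1}\le R_k-\mu D_k$, and

$$d^{k+1}=-g_{k+1}+b_ku_k,\qquad b_k=g_{k+1}^Ty_k/\gamma_k. \tag{5}$$

The Algorithm is invariant under scaling. Replace $f$ by $(\tau_1^2/\tau_2)f(\tau_2x/\tau_1)$, $x^0$ by $\tau_1x^0/\tau_2$ and $L_0$ by $\tau_2L_0$. Then every $g_k$ is multiplied by $\tau_1$, while $L$ and every $L_k$ are multiplied by $\tau_2$.

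**Lemma 2.1.** *Under H1 and H2 the Algorithm is well defined, $G_0^2\le2L\Delta$, and*

$$L_0\le L_k\le L,\qquad R_{k+1}\le R_k,\qquad \rho\theta\gamma_k/L\le\sigma_k\le\theta\gamma_k/L_k. \tag{6}$$

*Proof.* Suppose inductively that $R_k\le f_0$, $L_k\le L$ and $\gamma_k>0$. As long as $x^k+\sigma u_k$ lies in $U$,

$$f(x^k+\sigma u_k)\le f_k-\sigma\gamma_k+L\sigma^2/2. \tag{7}$$

For $0\le\sigma\le\gamma_k/L$ the right side is at most $f_0$. This part of the ray therefore stays in the closed level set, and so in $U$.

Consider a trial of length $\sigma\le\theta\gamma_k/L$. It satisfies (3) by (7). It also has $|b_k|\le\theta G_{k+1}$, which gives (4). The first trial has length at least $\theta\gamma_k/L$, so the bounds on $\sigma_k$ follow.

Next, (3) gives $R_{k+1}\le R_k$, H2 gives $L_{k+1}\le L$, and (4) gives $\gamma_{k+1}>0$ unless $g_{k+1}=0$. Finally, (7) with $k=0$ and $\sigma=G_0/L$ gives $G_0^2\le2L\Delta$. □

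## 3. Upper Bounds for the Algorithm

Assume H1 and H2, and scale so that $L=\varepsilon=1$. Then $L_0=1/\kappa$, and $\Delta$ stands for the original $L\Delta/\varepsilon^2$. Let $N$ be any index such that $G_k>1$ for $0\le k\le N$. Lemma 2.1 gives $\Delta\ge\frac12$.

**Lemma 3.1.** *For $k<N$,*

$$\omega_{k+1}\ge\frac{c\gamma_k}{\gamma_k+\|y_k\|}\gtrsim\frac{\gamma_k^2}{D_k},\qquad \gamma_{k+1}\ge\frac c3\,\omega_k. \tag{8}$$

*For $k\le N$,*

$$\kappa^{-1}\lesssim\omega_k\le\min(1,\gamma_k). \tag{9}$$

*Under (B), if $k<N$ and $L_{k+1}\le\frac32L_k$, then*

$$\gamma_{k+1}\ge c\,(L_k/L_{k+1})^2\gamma_k. \tag{10}$$

*Proof.* By (5), $\|d^{k+1}\|\le G_{k+1}(1+\|y_k\|/\gamma_k)$. With (4), this gives the first inequality in (8). The other two follow from $\gamma_k+\|y_k\|\lesssim\sigma_k$ and from

$$\gamma_k+\|y_k\|\le2G_k+G_{k+1}\le3G_kG_{k+1}.$$

Since $\omega_0=1$ and $\gamma_k^2/D_k=\gamma_k/\sigma_k\ge1/\kappa$, we obtain (9).

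For (10), put $G=G_{k+1}$, $b=b_k$ and $p=-g_{k+1}^Tu_k$. Then

$$-g_{k+1}^Td^{k+1}=G^2+bp,\qquad \|d^{k+1}\|^2=G^2+2bp+b^2.$$

Condition (4) and $c>\frac12$ give $G^2+2bp\ge0$. Hence

$$(G^2+bp)^2-p^2\|d^{k+1}\|^2=(G^2-p^2)(G^2+2bp)\ge0,$$

so $\gamma_{k+1}\ge p$. With $t=L_{k+1}/L_k\in[1,\frac32]$, rule (B) and (6) yield

$$p=\gamma_k-y_k^Tu_k\ge(1-\theta t)\gamma_k\ge c(2-t)\gamma_k\ge ct^{-2}\gamma_k.\qquad\square$$

Working backwards from $N$, choose indices $0=k_0<k_1<\dots<k_J=N$ with

$$f_{k_{i-1}}=R_{k_i-1},\qquad k_i-k_{i-1}\le M+1.$$

For $2\le i\le J$ put $E_i=f_{k_{i-2}}-f_{k_i}$. The values $f_{k_i}$ decrease, so

$$N\le(M+1)J,\qquad \sum_{i=2}^JE_i\le2\Delta. \tag{11}$$

The second estimate in the next lemma is what improves on $\kappa^2$. It expresses that a very short step cannot bring $f$ back up to the reference value.

**Lemma 3.2.** *Let $2\le i\le J$ and $k=k_i-1$. Then*

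$$E_i\gtrsim\gamma_k^2/\omega_{k+1},\qquad E_i\gtrsim\gamma_{k-1}\sqrt{\gamma_k}\gtrsim\kappa^{-3/2}. \tag{12}$$

*Proof.* We have $R_k\le R_{k-1}\le R_{k_{i-1}-1}=f_{k_{i-2}}$. Thus (3) and (7) give

$$\mu D_k\le E_i,\qquad \mu D_{k-1}\le E_i+f_{k+1}-f_k\le E_i+\sigma_k^2/2.$$

The first of these inequalities and (8) prove the first claim.

By (6), $\gamma_k^2\lesssim D_k\lesssim E_i$. So both $E_i$ and $\sigma_k^2=D_k^2/\gamma_k^2$ are $\lesssim E_i^2/\gamma_k^2$, and the same is then true of $D_{k-1}$. By (8),

$$\gamma_k\ge\omega_k\gtrsim\gamma_{k-1}^2/D_{k-1}\gtrsim\gamma_{k-1}^2\gamma_k^2/E_i^2.$$

Rearranging and using (9) proves the second claim. □

Define $e(0)=e(1)=1$, $e(2)=\frac54$, and $e(M)=\frac32$ for $M\ge3$.

**Theorem 3.1.** *Assume H1, H2 and $\kappa=L/L_0\ge1$. For all $\varepsilon>0$ and $M\ge0$,*

$$\frac{N_\varepsilon}{M+1}\lesssim\begin{cases}L\Delta/\varepsilon^2+\ln\kappa&\text{under (A)},\\[2pt] \kappa\min(c^{-M},\sqrt\kappa)\,L\Delta/\varepsilon^2&\text{under (B)},\\[2pt] \kappa^{e(M)}L\Delta/\varepsilon^2&\text{under (C)}.\end{cases}$$

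*Proof.* There is nothing to prove if $N_\varepsilon=0$. Otherwise, by (11) and $\Delta\ge\frac12$, it suffices to bound $J$ in the scaled problem. Below, $2\le i\le J$ and $k=k_i-1$.

For every rule, (11) and (12) give $J\lesssim\kappa^{3/2}\Delta$. This settles (C) for $M\ge3$, and one of the two bounds for (B).

*Rule (A).* At most $\log_2\kappa$ indices $i$ have $L_k>2L_{k-1}$. For each of the others,

$$\|y_{k-1}\|\le L_k\sigma_{k-1}\le2\theta\gamma_{k-1}\le\gamma_{k-1}.$$

Then $\gamma_k\ge\omega_k\ge c/2$ by (8), and $E_i\gtrsim1$ by (12). Hence $J\lesssim\Delta+\ln\kappa$.

For the remaining cases put $z_i=\omega_{k_{i-1}}/\omega_{k_i}$. Over any set $I$ of consecutive indices, $\sum\ln z_i$ telescopes. Therefore (9) and the inequality $z\ge1+\ln z$ give

$$|I|\lesssim\sum_{i\in I}z_i+\ln2\kappa,\qquad |I|\lesssim\sum_{i\in I}\sqrt{z_i}+\ln2\kappa. \tag{13}$$

*Rule (B).* Discard the indices $i$ with $L_{k_i}>\frac32L_{k_{i-1}}$. There are at most $\log_{3/2}\kappa$ of them. For any other $i$, at most $M$ applications of (10) give

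$$\gamma_k\ge\tfrac49c^M\gamma_{k_{i-1}}\ge\tfrac49c^M\omega_{k_{i-1}}.$$

So $E_i\gtrsim c^Mz_i/\kappa$ by (9) and (12). Applying (13) to each maximal run of retained indices, we find

$$J\lesssim\kappa c^{-M}\Delta+(\ln2\kappa)^2\lesssim\kappa c^{-M}\Delta.$$

*Rule (C), $M\le2$.* If $k_i-k_{i-1}\le2$, then $\gamma_k\gtrsim\omega_{k_{i-1}}$ by (8) or (9), so $E_i\gtrsim z_i/\kappa$. For $M\le1$ this holds for every $i$, and (13) gives $J\lesssim\kappa\Delta$.

For $M=2$ we claim that $E_i^2\gtrsim\kappa^{-5/2}z_i$. If $k_i-k_{i-1}\le2$, multiply the bound just obtained by $E_i\gtrsim\kappa^{-3/2}$. If $k_i-k_{i-1}=3$, then $\gamma_{k-1}\gtrsim\omega_{k_{i-1}}$ by (8), and the product of the two estimates in (12) gives

$$E_i^2\gtrsim\gamma_k^{5/2}\gamma_{k-1}/\omega_{k_i}\gtrsim\kappa^{-5/2}z_i.$$

The second part of (13) now gives $J\lesssim\kappa^{5/4}\Delta$. □

## 4. Lower Bounds for the Algorithm

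Fix $q\in(1,1/c)$. We prescribe a run in the plane and then find a function that produces it. In the main examples, each window contains a heavily backtracked step whose small Armijo term keeps $R_k$ almost constant. That step increases $\gamma_k$, and the rest of the window is spent making $\gamma_k$ small again.

We begin with a single step. Let $u$ be a unit vector and $v$ its rotation by $\pi/2$. Let $g=-\gamma u+hv$, with $\gamma>0$ and $\|g\|=G$. Given $0<\gamma'\le G'/2$, we call the transition $(\gamma,G)\to(\gamma',G')$

- a *rise* if $G'>G$ and $\gamma'\ge\gamma\big(1+G'/(G'-G)\big)$, in which case we put $\lambda=1$;
- a *fall* with parameter $\lambda\in\{0,c\}$ if $\gamma\le G/2$ and $\gamma'\ge\gamma(\lambda+2G'/G)$.

**Lemma 4.1.** *For each rise or fall there is $g'=-pu+wv$, with $\|g'\|=G'$ and $\lambda\gamma\le p\le\gamma'$, having the following properties. Put*

$$b=g'^T(g'-g)/\gamma,\qquad d'=-g'+bu,\qquad u'=d'/\|d'\|,$$

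*and let $v'$ be the rotation of $u'$ by $\pi/2$.*

*(i) $g'^Td'\le-G'^2$ and $-g'^Tu'=\gamma'$.*

*(ii) Both $w$ and $h'=g'^Tv'$ have the sign of $h$ in a rise (positive if $h=0$), and the opposite sign in a fall.*

*(iii) The signed angle from $u$ to $u'$ has absolute value at most $\gamma'/G'$. Replacing $h\ne0$ by $-h$ negates this angle.*

*Proof.* For $p\in[\lambda\gamma,\gamma']$, let $w=\pm\sqrt{G'^2-p^2}$ with the sign stated in (ii). In a rise, $b\gamma\ge G'(G'-G)$. In a fall,

$$b\gamma=G'^2-p\gamma+|wh|\ge G'^2-\tfrac14GG'+\tfrac34GG'>\tfrac12GG'.$$

In both cases, therefore,

$$b>0,\qquad G'^2/b\le\gamma'-\lambda\gamma. \tag{14}$$

We have $d'=(p+b)u-wv$, so $b\le\|d'\|\le G'+b$. Also $-g'^Td'=G'^2+bp\ge G'^2$. Hence the continuous function $\Gamma(p)=-g'^Tu'$ satisfies

$$p\le\Gamma(p)\le p+G'^2/b.$$

By (14), $\Gamma(\lambda\gamma)\le\gamma'\le\Gamma(\gamma')$. Take the smallest $p$ with $\Gamma(p)=\gamma'$. This proves (i).

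A direct computation gives $h'=wb/\|d'\|$, which proves (ii). The tangent of the angle is $-w/(p+b)$, whose absolute value is at most $G'/b\le\gamma'/G'$. Neither $p$ nor $b$ depends on the sign of $h$, and (iii) follows. □

**The prescribed run.** Let $T$ exceed a sufficiently large constant, and take $L_0=\theta/T$. While $L_k=L_0$, the first trial step has length $a_k=T\gamma_k$. We call $(a_k,G_k)$ the *state*. The lower bounds on $\gamma'/\gamma$ that define rises and falls are equally lower bounds on $a'/a$.

Choose $r>0$ with $c+2r<1/q$, so that $r<\frac14$. Then choose an odd $\ell$ with

$$\nu:=3(c+2r)^\ell\le\min\big(\tfrac12,\,q^{-(\ell+1)}\big).$$

A *block* consists of $\ell+1$ steps. It leads from a state $(a,G)$ with $a\ge1$ and $G\le\frac32$ to the state $(a^*,1)$, where $a^*=\max(\nu a,1)$. Its first step is a rise to $(3a,r^{-\ell})$. Each of the other $\ell$ steps multiplies the second entry by $r$ and the first by

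$$\big(a^*/(3a)\big)^{1/\ell}\ge c+2r.$$

These steps are falls with $\lambda=c$. Every step of a block has $a_k\le2a_{k+1}$. A block that starts at $(1,1)$ also ends there, and we call it *idle*.

Put $\eta=1/(12(\ell+1))$. The run starts with $u_0=(1,0)^T$ and $g_0=-\eta u_0$, that is, in state $(\eta T,\eta)$. An *initial phase* of blocks leads to $(1,1)$. After it, one of four cycles from $(1,1)$ to $(1,1)$ is repeated $Q\ge1$ times.

To describe the cycles, put $\zeta=\min(\frac1{10},\rho^{-1}-1)$. Let $\Lambda$ be an integer power of $1/\rho$ with

$$4/\zeta\le\Lambda\le\sqrt T.$$

The *short step* is the transition $(1,1)\to(\Lambda,1+2/\Lambda)$, taken with length $\sigma_k=1/\Lambda$. It is a rise because $\Lambda\ge2+\Lambda/2$. All other steps are *full*, meaning that $\sigma_k=a_k$.

- **Cycle 0.** One idle block. There is no short step, and we put $\Lambda=1$.
- **Cycle 1.** The short step, then $m$ blocks, where $m$ is odd and $\nu^m\Lambda\le1$.
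- **Cycle 2.** The short step, a rise to $(3\Lambda,6\Lambda)$, and a fall with $\lambda=0$ to $(1,1)$. Here we require $\Lambda\le T^{1/4}$.
- **Cycle 3.** The short step, a rise to $(3\Lambda,9\Lambda)$, a fall with $\lambda=0$ to $(\frac13,\frac12)$, a rise to $(1,1)$, and an even number (possibly zero) of idle blocks.

Let $P$ be the number of steps in the cycle. For Cycles 1–3 we require $P\le M+1$.

In the initial phase, $\gamma_k\le3\eta$ and $G_k\ge1$ for $k\ge1$. In the cycles,

$$\tfrac13\le a_k\le3\Lambda,\qquad G_k\ge\tfrac12,\qquad \gamma_k/G_k\le6/\sqrt T. \tag{15}$$

Thus $\gamma_k\le G_k/2$ for all $k\ge1$. Lemma 4.1 therefore defines $g_k,u_k,v_k,h_k$ successively, up to the last index $N\ge QP$. Finally, set

$$x^0=0,\qquad x^{k+1}=x^k+\sigma_ku_k,\qquad f_0=0,\qquad f_{k+1}=R_k-\mu D_k,$$

with $R_k$ defined from these values as in Section 2. Since $f_{k+1}\le R_{k+1}\le R_k$,

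$$0\le R_k-R_{k+1}\le\mu D_k,\qquad 0\le R_{k+1}-f_{k+1}\le\mu D_k. \tag{16}$$

**Lemma 4.2.** *The first coordinates $\xi_k$ of the points $x^k$ satisfy $\xi_{k+1}-\xi_k\ge\sigma_k/2$.*

*Proof.* By Lemma 4.1(iii), the direction turns during the initial phase by at most

$$3\eta(\ell+1)(1+\nu+\nu^2+\cdots)\le\tfrac12.$$

Each idle block and each cycle contains an odd number of falls, so it reverses the sign of $h$. The turning angles of two consecutive idle blocks therefore cancel, and so do those of two consecutive cycles.

The idle blocks of a cycle are consecutive, and the cycle has $O(\ln T)$ other steps. By (15), the net turning after the initial phase is at all times $O(T^{-1/2}\ln T)$, which is at most $\frac12$ for large $T$. So the angle between $u_k$ and $u_0$ never exceeds $1<\pi/3$. □

**Lemma 4.3.** *There is a constant $K$, depending only on $\mu,\rho,c,q$, with the following property. For each run above there is $f\in C^\infty(R^2)$ with bounded level sets such that*

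$$\|\nabla^2f\|\le K,\qquad f(0)-\inf f\le K\Big(T+\frac{Q}{\Lambda T}\Big),$$

*and the Algorithm with $L_0=\theta/T$ and rule (C) generates $x^0,\dots,x^N$, with gradients $g_0,\dots,g_N$. For Cycles 0 and 1 the same holds with rule (B).*

*Proof.* **Size of the data.** Let $t_k=\min(\sigma_{k-1},\sigma_k)$, omitting the undefined term when $k=0$ or $k=N$. If step $i$ is short, put $\tilde g_k=g_k-h_iv_i$ for $k=i,i+1$. For all other $k$ put $\tilde g_k=g_k$. We claim that

$$\|\tilde g_k\|\lesssim t_k,\qquad R_k-f_k\lesssim t_k^2. \tag{17}$$

Suppose first that $x^k$ is not an endpoint of a short step, so that $t_k\ge\frac13$. Then $G_k\lesssim1$, except at the states $(3\Lambda,6\Lambda)$ and $(3\Lambda,9\Lambda)$, where $t_k=\Lambda$. This gives the first bound. For the second, $R_0=f_0$, and (16) gives $R_k-f_k\le a_{k-1}^2/T$ for $k\ge1$. This is at most $4t_k^2$ if step $k-1$ belongs to the initial phase, and at most $9$ otherwise.

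Now let step $i$ be short. Then $t_i=t_{i+1}=1/\Lambda$ and $\|\tilde g_i\|=1/T$. In Lemma 4.1 for this step, $w$ and $h_i$ have the same sign. Their absolute values lie in $[G_{i+1}-\gamma_{i+1},G_{i+1}]$ and $[G_i-\gamma_{i+1},G_i]$, respectively. Hence

$$\|\tilde g_{i+1}\|\le p+|w-h_i|\le2\gamma_{i+1}+G_{i+1}-G_i=\frac{2\Lambda}T+\frac2\Lambda\le\frac4\Lambda.$$

By (16), $R_{i+1}-f_{i+1}\le1/(\Lambda T)\le\Lambda^{-2}$ and $R_i-f_i\le a_{i-1}^2/T$. Either $a_{i-1}\le2$, or we are using Cycle 2, where $a_{i-1}=3\Lambda$ and $\Lambda^4\le T$. In both cases $a_{i-1}^2/T\le9\Lambda^{-2}$. This proves (17).

**The function.** Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,\frac13]$ and $S=1$ on $[\frac23,\infty)$. Fix a smooth $\chi:R^2\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le\zeta/2$ and $\chi(x)=0$ for $\|x\|\ge\zeta$. Writing $\xi$ for the first coordinate of $x$, let $f=F_1+F_2+F_3$, where

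$$F_1(x)=-\sum_{k<N}(R_k-R_{k+1})\,S\Big(\frac{\xi-\xi_k}{\xi_{k+1}-\xi_k}\Big),$$

$$F_2(x)=\sum_{k\le N}\chi\Big(\frac{x-x^k}{t_k}\Big)\big[f_k-R_k+\tilde g_k^T(x-x^k)\big],$$

$$F_3(x)=\sum_{i\ \mathrm{short}}\chi(x-x^i)\,h_iv_i^T(x-x^i).$$

By Lemma 4.2, the terms of $F_2$ have disjoint supports, and so do the terms of $F_3$. The cutoff in the $i$th term of $F_3$ equals $1$ near $x^i$ and $x^{i+1}$. It vanishes near every other iterate, since these are at distance at least $\frac16$ from $x^i$. Moreover, $v_i^T(x^{i+1}-x^i)=0$, and $F_1=R_k$ near $x^k$. It follows that

$$f(x^k)=f_k,\qquad \nabla f(x^k)=g_k\qquad(0\le k\le N).$$

On each strip $\xi_k\le\xi\le\xi_{k+1}$, only one term of $F_1$ is nonconstant, and $R_k-R_{k+1}\le D_k\le\sigma_k^2$. Thus $\|\nabla^2F_1\|\lesssim1$ by Lemma 4.2. The same bound holds for $F_2$ by (17), and for $F_3$ because $|h_i|\le1$.

**The gap.** In the initial phase, $\|\tilde g_k\|\lesssim1$, $t_k\lesssim T$ and $R_k-f_k\lesssim T$. In the cycles, $t_k^2\le9T$ and (17) applies. Hence $|F_2|+|F_3|\lesssim T$. Also $F_1\ge R_N$, so it remains to bound $R_0-R_N$.

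By (16), the initial phase lowers $R_k$ by at most $\sum a_k^2/T\lesssim T$, because the $a_k$ decrease geometrically from block to block. Cycle 0 lowers it by at most $9(\ell+1)/T$. Any other cycle starts with a short step $i$ and has $P\le M+1$, so

$$R_{i+P}\ge f_{i+1}=R_i-\frac{\mu}{\Lambda T}.$$

Adding these contributions proves the bound on $f(0)-\inf f$.

**The line search.** Suppose that the Algorithm has reached $x^k$, with unit direction $u_k$ and $L_k=L_0$. The point $x^{k+1}$ satisfies (3) by construction. By (5) and Lemma 4.1(i), it also satisfies (4) and yields the unit direction $u_{k+1}$. If the step is full, $x^{k+1}$ is the first trial point and is accepted.

If the step is short, the trial lengths are $1,\rho,\rho^2,\dots$, and $\sigma_k=1/\Lambda$ is one of them. Consider an earlier trial point $\bar x=x^k+\sigma u_k$, where $\sigma_k/\rho\le\sigma\le1$. Its first coordinate lies in $[\xi_{k+1},\xi_{k+1}+1]$, while $\xi_{k+2}-\xi_{k+1}\ge\Lambda/2\ge20$.

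Hence $F_1(\bar x)=R_{k+1}$, and only term $k+1$ of $F_2$ and term $k$ of $F_3$ could be nonzero at $\bar x$. The former vanishes because $\|\bar x-x^{k+1}\|\ge(\rho^{-1}-1)\sigma_k\ge\zeta t_{k+1}$. The latter vanishes because $v_k^T(\bar x-x^k)=0$. Therefore

$$f(\bar x)=R_{k+1}\ge f_{k+1}=R_k-\mu\sigma_k\gamma_k>R_k-\mu\sigma\gamma_k,$$

and (3) rejects $\bar x$. So the Algorithm again accepts $x^{k+1}$.

Under (B) we must also check that the estimate does not change. In the notation of Lemma 4.1,

$$\delta_k^Ty_k/\|\delta_k\|^2=(\gamma_k-p)/\sigma_k.$$

In a rise this is nonpositive. The falls of the initial phase and of Cycles 0 and 1 are full steps with $p\ge c\gamma_k$, so there it is at most $\theta/T=L_0$. Thus $L_{k+1}=L_0$.

**Bounded level sets.** Let $\psi''=S$, with $\psi=0$ on $(-\infty,0]$. Add $\psi(|x_1|-X)+\psi(|x_2|-X)$ to $f$, with $X$ so large that this term vanishes near all trial points of the first $N$ steps. The added term is smooth, nonnegative and coercive, and its Hessian has norm at most $1$. All the preceding conclusions are preserved. □

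**Theorem 4.1.** *Fix $q\in(1,1/c)$. There is a constant $C_0$, depending only on $\mu,\rho,c,q$, such that the following holds whenever*

$$\kappa=L/L_0\ge C_0,\qquad L_0\Delta/\varepsilon^2\ge C_0,\qquad M\ge0.$$

*For each of the rules (B) and (C) there is $f\in C^\infty(R^2)$, with bounded level sets, a globally $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, on which the Algorithm started at $0$ has*

$$\frac{N_\varepsilon}{M+1}\gtrsim\begin{cases}\kappa\min(q^M,\sqrt\kappa)\,L\Delta/\varepsilon^2&\text{under (B)},\\[2pt] \kappa^{e(M)}L\Delta/\varepsilon^2&\text{under (C)}.\end{cases}$$

*Proof.* For a cycle to be chosen below, put

$$T=\frac{\theta\kappa}K,\qquad W=\frac{\eta^2L\Delta}{4K^2\varepsilon^2},\qquad Q=\Big\lfloor\frac{\Lambda TW}2\Big\rfloor.$$

If $C_0$ is large enough, then $T$ is as large as required and $W\ge2T$. In particular, $T+Q/(\Lambda T)\le W$.

Scale the function of Lemma 4.3 with $\tau_1=2\varepsilon/\eta$ and $\tau_2=L/K$. Its gradient becomes $L$-Lipschitz, and the initial estimate $\theta/T$ becomes the given $L_0$. Its initial gap is at most $(\tau_1^2/\tau_2)KW=\Delta$. All the prescribed gradients had norm at least $\eta$, so they now have norm at least $2\varepsilon$. Consequently

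$$N_\varepsilon>QP\gtrsim P\Lambda\,\kappa L\Delta/\varepsilon^2. \tag{18}$$

*Rule (B).* Let $m$ be the largest odd integer with $m(\ell+1)\le M$. There is a constant $M_0$ such that, for $M\ge M_0$, we have $m\ge1$ and

$$\nu^{-m}\ge q^{M-2(\ell+1)}\ge4/(\zeta\rho).$$

For such $M$ use Cycle 1, with $\Lambda$ the largest power of $1/\rho$ not exceeding $\min(\nu^{-m},\sqrt T)$. Then $M+1\lesssim P\le M+1$ and $\Lambda\gtrsim\min(q^M,\sqrt\kappa)$. For $M<M_0$, Cycle 0 suffices, since $(M+1)q^M\lesssim1$.

*Rule (C).* For $M\le1$ use Cycle 0. For $M=2$ use Cycle 2 with the largest admissible $\Lambda$, so that $P=3$ and $\Lambda\gtrsim\kappa^{1/4}$. For $M\ge3$ use Cycle 3 with the largest admissible $\Lambda$, and with as many pairs of idle blocks as $P\le M+1$ allows. Then $P\gtrsim M+1$ and $\Lambda\gtrsim\sqrt\kappa$.

In each case (18) gives the stated bound. □

Theorems 3.1 and 4.1 match up to constants under (C) for every $M$. Under (B) they match for each fixed $M$, and also for $M\ge s\ln\kappa$ with any fixed $s>1/(2\ln(1/c))$. More generally, if $\kappa\to\infty$ and $M/\ln\kappa\to s$, with $L_0\Delta/\varepsilon^2\to\infty$, then letting $q$ approach $1/c$ gives the exact exponent under (B):

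$$\Phi=\kappa^{\,1+\min(s\ln(1/c),\,1/2)+o(1)}.$$

Two variables are necessary for these effects. In one variable $\omega_k=1$, so (11) and (12) give $N_\varepsilon\lesssim(M+1)L\Delta/\varepsilon^2$ under all three rules.
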